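# Learning to Defer with Convex Surrogates: Two Stages Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best $\mathcal H$-consistency bounds that convex surrogate losses can provide for learning to defer with multiple experts. We allow any convex loss, any number of scores, any deterministic decision rule, and $r$ stages of training, where the loss of each stage may depend on the outputs of earlier ones. For every finite cost structure and every fixed $r\ge2$, we show that an approximate Carathéodory number characterizes the optimal bound up to polynomial factors. Hence, if a bounded number of stages gives guarantees independent of the number of experts, then two stages do. One stage does not: on some pools of experts of VC dimension at most three, the bound of every convex surrogate degrades as the pool grows. We also determine the optimal exponents. For fixed $r$ and accuracy, the best constant is $\Theta(n_e^{1/r})$ for $n_e$ unrestricted experts. In the worst case it is $\Theta(d^{1/r})$ for pools of Littlestone dimension $d$, and $\Theta(d^{1/(r-1)})$ for pools of VC dimension $d$.

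## 1 Introduction

A system with access to human specialists or to a collection of language models must decide, for each input, whether to answer and otherwise whom to ask. A larger pool of experts improves the best possible decision rule. It also weakens the known guarantees for learning that rule.

The problem originates in classification with rejection (Chow, 1970; Cortes et al., 2016). Madras et al. (2018) made the cost of deferral depend on the expert, Mozannar and Sontag (2020) gave a consistent surrogate loss, and Verma et al. (2023) treated several experts. Mao, Mohri and Zhong (2023a), whose work is our starting point, introduced a general family of surrogates that learn all prediction and deferral scores *simultaneously*. They proved $\mathcal H$-consistency bounds (Awasthi et al., 2022) for this family. They also noted that their learning bounds worsen with the number $n_e$ of experts, and asked how the choice of costs affects the theory.

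Later guarantees retain this dependence. With $n$ classes, the linear bound of Mao et al. (2025) has constant $n+n_e$. The constant of Cao et al. (2025) is governed by the affine dimension of the costs. That of Montreuil et al. (2026) is free of $n_e$ when each expert has a fixed weight, but the magnitude of the loss then grows linearly with $n_e$. Is the dependence caused by the particular losses, by convexity, or by learning everything at once? And for which costs can it be removed?

**Our contributions.** We answer both questions in a model that contains simultaneous, two-stage and post-hoc training (Section 3).

- For arbitrary finite costs, we bound the optimal guarantee from above and below by one quantity, the *shortlist number*. It follows that two stages can replace any bounded number of stages at polynomial cost (Section 4).
- We find the optimal exponents in terms of the number of experts, the Littlestone dimension and the VC dimension of the pool. In particular, one stage cannot replace two at any bounded cost (Section 5).
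- We derive learning bounds in which the leading factor $n+n_e$ becomes $\lceil (n+n_e)^{1/r}\rceil$, or a factor independent of $n$ and $n_e$ for pools of bounded VC dimension (Section 6).

Appendix A discusses related work and the origin of our tools.

## 2 Preliminaries

Let $\mathcal X$ be an input space and $[n]$ a set of $n\ge2$ labels. The learner chooses an *action* in $A=[n+n_e]$. Action $a\le n$ predicts label $a$, and action $n+j$ defers to expert $j$.

An *outcome* is a pair $\omega=(y,S)$, where $y$ is the label and $S\subseteq[n_e]$ is the set of experts who are right. As in Mozannar and Sontag (2020), $S$ may be random given $(x,y)$. A *pool* is the nonempty family $\mathcal S$ of sets $S$ that can occur, and $\Omega=[n]\times\mathcal S$. The pool is *unrestricted* if $\mathcal S=2^{[n_e]}$. The deferral loss is
$$
c(a,\omega)=1_{a\ne y}\quad(a\le n),\qquad c(n+j,\omega)=\alpha_j1_{j\notin S}+\beta_j ,
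$$
with $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j\le1$. The costs are *zero-one* if all $\alpha_j=1$.

More generally, a *cost structure* is any function $c\colon A\times\Omega\to[0,1]$ on finite sets. For distributions $\pi$ on $A$ and $P$ on $\Omega$, we write $c(\pi,\omega)$, $c(a,P)$ and $c(\pi,P)$ for the corresponding expectations. The conditional regret of an action is
$$
\mathrm{Reg}(a,P)=c(a,P)-\min_{a'}c(a',P).
$$

**Convex losses.** Let $U$ be any set of *reports*, such as score vectors. We call $L\colon U\times\Omega\to[0,\infty)$ *convex* if for all $u,u'\in U$ and $\lambda\in[0,1]$ there is $u''\in U$ with
$$
L(u'',\cdot)\le\lambda L(u,\cdot)+(1-\lambda)L(u',\cdot).
$$
This covers losses convex in the scores and losses convex in the softmax output. In particular, it covers all the examples of Mao et al. (2023a) other than the $\rho$-margin losses. The Bayes risk and conditional regret of $L$ are
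$$
G(P)=\inf_uL(u,P),\qquad \Delta(u,P)=L(u,P)-G(P).
$$
The function $G$ is concave and upper semicontinuous.

**Normalization.** Multiplying a loss by a large number improves the constant in its consistency bound. It also multiplies the estimation error and the minimizability gap by that number, so nothing is gained. We therefore call $L$ *normalized* if $G\le1$. Losses with values in $[0,1]$ are normalized. Unbounded losses, such as the logistic loss, become normalized after division by $\max_PG(P)$.

## 3 Staged surrogate losses

An *$r$-stage surrogate* consists of:

- report sets $U_1,\dots,U_r$;
- for each $i$ and each $u_{<i}=(u_1,\dots,u_{i-1})$, a normalized convex loss $L_i(\cdot,\cdot\mid u_{<i})$ on $U_i$;
- a decision rule $\mathsf a\colon U_1\times\dots\times U_r\to A$.

The dependence on $u_{<i}$ is arbitrary. In training, $h_i\colon\mathcal X\to U_i$ is fitted with the loss $L_i(h_i(x),\omega\mid h_{<i}(x))$ while the earlier hypotheses are frozen. Simultaneous learning is the case $r=1$. The two-stage and post-hoc methods of Mao et al. (2023b) and Narasimhan et al. (2022), with convex losses, have $r=2$.

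Let $\Delta_i$ be the conditional regret of $L_i$. The surrogate has an *$(\epsilon,\kappa)$-bound* if, for all reports $u=(u_1,\dots,u_r)$ and all $P$,
$$
\mathrm{Reg}(\mathsf a(u),P)\le\epsilon+\kappa\sum_{i=1}^r\Delta_i(u_i,P\mid u_{<i}).\tag{1}
$$
We denote by $\kappa_r(\epsilon)$ the infimum of such $\kappa$ over all $r$-stage surrogates. The surrogate may depend on $\epsilon$.

Inequality (1) is an $\mathcal H$-consistency bound in pointwise form. Assume throughout that the maps involved are measurable and that each hypothesis set is *complete*, meaning $\{h(x):h\in\mathcal H_i\}=U_i$ for all $x$. Let $\mathcal E_i$ be the expected loss of stage $i$, with infimum $\mathcal E_i^*(\mathcal H_i)$. The minimizability gap $\mathcal M_i(\mathcal H_i)$ is this infimum minus the expected conditional Bayes risk. Integrating (1) gives
$$
\mathcal E_{\rm def}(h_1,\dots,h_r)-\mathcal E^*_{\rm def}\le\epsilon+\kappa\sum_{i=1}^r\bigl(\mathcal E_i(h_i)-\mathcal E_i^*(\mathcal H_i)+\mathcal M_i(\mathcal H_i)\bigr),\tag{2}
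$$
where $\mathcal E^*_{\rm def}$ is the Bayes deferral loss. Conversely, (2) for distributions concentrated on one input gives (1).

Nonlinear bounds are covered as well. A bound $\mathrm{Reg}\le\Gamma(\sum_i\Delta_i)$, with $\Gamma$ concave, non-decreasing and $\Gamma(\delta)\le\epsilon$, implies an $(\epsilon,\epsilon/\delta)$-bound.

As in Mao et al. (2023a), decisions are deterministic. This matters: if actions could be sampled, the loss (3) below would have constant one.

**A tournament.** For nonempty $B\subseteq A$ and scores $u\in\mathbb R^A$, let $\pi_{u,B}$ be the softmax of $u$ restricted to $B$, and define
$$
L_B(u,\omega)=c(\pi_{u,B},\omega).\tag{3}
$$
This loss is linear in the softmax output and takes values in $[0,1]$. For $B=A$ it is the mean absolute error surrogate of Mao et al. (2023a), up to a term independent of $u$.

Suppose $|B_0|\le t^k$, with $t\ge1$ an integer. At stage $i$, use the loss $L_{B_{i-1}}$ and split $B_{i-1}$ into at most $t$ parts of size at most $t^{k-i}$. Let $B_i$ be the part with the largest softmax mass. This mass is at least $1/t$. With $v_i=\min_{a\in B_i}c(a,P)$, we obtain
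$$
\Delta_i=c(\pi_{u_i,B_{i-1}},P)-v_{i-1}\ge(v_i-v_{i-1})/t .
$$
The set $B_k$ is a single action. Summing over $i$ proves the following.

**Proposition 1 (Tournament bound).** *If $|B_0|\le t^k$, then $k$ stages select an action $a$ such that, for all $P$,*
$$
c(a,P)-\min_{a'\in B_0}c(a',P)\le t\sum_{i=1}^k\Delta_i .
$$
*In particular, $\kappa_r(0)\le\lceil|A|^{1/r}\rceil$.*

## 4 $\mathcal H$-consistency bounds for staged surrogate losses

Call a nonempty $B\subseteq A$ an *$\epsilon$-shortlist* for a distribution $\pi$ on $A$ if
$$
\min_{a\in B}c(a,P)\le c(\pi,P)+\epsilon\quad\text{for all }P.
$$
The *shortlist number* $b(\epsilon)$ is the least $b$ such that every $\pi$ has an $\epsilon$-shortlist of size at most $b$.

By the minimax theorem, $B$ is an $\epsilon$-shortlist exactly when some mixture supported on $B$ costs at most $c(\pi,\omega)+\epsilon$ at every outcome. Thus $b(\epsilon)$ is a one-sided approximate Carathéodory number. Its definition involves no surrogate.

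**Theorem 2 (Optimal bounds for arbitrary costs).** *For every cost structure and every $\epsilon>0$,*
$$
\frac{\epsilon}{r}\left\lfloor\bigl(b(2\epsilon)-1\bigr)^{1/r}\right\rfloor\ \le\ \kappa_r(\epsilon)\ \le\ \left\lceil b(\epsilon)^{1/(r-1)}\right\rceil .
$$
*The lower bound holds for all $r\ge1$, and the upper bound for all $r\ge2$.*

The proof is in Appendix B. For the upper bound, one stage finds a shortlist and the others run the tournament. For the lower bound, we track how many actions can be made bad at once by distributions under which the reports so far are nearly optimal. A convex stage solved to accuracy $1/t$ can be forced to reduce this number by no more than a factor $t$, whatever the dimension of its reports.

Combining the two bounds gives the following.

**Corollary 3 (Two stages suffice).** *For every cost structure, $r\ge1$ and $\epsilon>0$,*
$$
\kappa_2(2\epsilon)\le b(2\epsilon)\le\bigl(1+r\kappa_r(\epsilon)/\epsilon\bigr)^r .
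$$
*Hence the following are equivalent for any family of cost structures:*

1. *For every $\epsilon>0$, $b(\epsilon)$ is bounded over the family.*
2. *For every $\epsilon>0$, $\kappa_2(\epsilon)$ is bounded over the family.*
3. *For every $\epsilon>0$, there is an $r$ such that $\kappa_r(\epsilon)$ is bounded over the family.*

These results apply to any finite target loss, including those of ranking and structured prediction.

## 5 Benefits of a second stage

Theorem 2 leaves a gap between the exponents $1/r$ and $1/(r-1)$, and gives no upper bound for $r=1$. We now show that both exponents occur, and that no function of the shortlist number bounds $\kappa_1$.

We view the pool $\mathcal S$ as a concept class whose domain is the set of experts. Its *VC dimension* is the largest number of experts on which every pattern of right and wrong answers occurs. Its *Littlestone dimension* is the optimal mistake bound for predicting membership in an unknown $S\in\mathcal S$ online (Littlestone, 1988). They satisfy
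$$
\mathrm{VC}(\mathcal S)\le\mathrm{Ldim}(\mathcal S)\le\log_2|\mathcal S|\le\mathrm{VC}(\mathcal S)\log_2(n_e+1).\tag{4}
$$
Both equal $n_e$ for an unrestricted pool. If at most $d$ specialists are right at a time, both are at most $d$. If each expert has a skill vector in $\mathbb R^d$, and those who are right form an example-dependent halfspace, the VC dimension is at most $d+1$.

Below, $C$ is an absolute constant, $n\ge2$ is arbitrary and $0<\epsilon\le1/8$. The upper bounds hold for all admissible $\alpha_j,\beta_j$. The lower bounds use zero-one costs.

**Theorem 4 (Littlestone dimension).** *Let $r\ge1$.*

*(a) Every pool of Littlestone dimension $d$ satisfies $\kappa_r(\epsilon)\le2\lceil(C(d+1)/\epsilon)^{1/r}\rceil$.*

*(b) The unrestricted pool of $d$ experts satisfies $\kappa_r(\epsilon)\ge\frac1{8r}\lfloor(d/2)^{1/r}\rfloor$.*

The proof is in Appendix C. For unrestricted experts, every simultaneous convex surrogate therefore pays a factor linear in $n_e$, while two stages pay $\sqrt{n_e}$. Each further stage improves the exponent.

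**Theorem 5 (VC dimension; two stages are necessary).**

*(a) For $r\ge2$, every pool of VC dimension $d$ satisfies $\kappa_r(\epsilon)\le\lceil(C(d+1)/\epsilon^2)^{1/(r-1)}\rceil$.*

*(b) For $r\ge2$ and $d\ge3$, some pool of VC dimension at most $d$ satisfies $\kappa_r(\epsilon)\ge\frac1{8r}\lfloor(d-2)^{1/(r-1)}\rfloor$.*

*(c) There are pools of VC dimension at most $3$, with $n_e\to\infty$, such that*
$$
\kappa_1(\epsilon)\ge\frac{\log n_e}{C\log\log n_e}.
$$

The proof is in Appendix D. The experts are the inputs of a switching network without short cycles, and the outcomes are its outputs. The absence of short cycles keeps the VC dimension small. A counting argument shows that every convex surrogate has a switch at which one report stays nearly optimal, whichever expert is made to fail.

On the pools of part (c), two stages achieve $\kappa_2(\epsilon)=O(1/\epsilon^2)$. By (4) and Theorem 4(a), one stage achieves $O(\log n_e/\epsilon)$, so part (c) is optimal in $n_e$ up to the factor $\log\log n_e$. Table 1 collects the results.

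| Pool | One stage | $r\ge2$ stages |
|---|---|---|
| $n_e$ unrestricted experts | $\Theta(n_e)$ | $\Theta(n_e^{1/r})$ |
| Littlestone dimension at most $d$ | $\Theta(d)$ | $\Theta(d^{1/r})$ |
| VC dimension at most $d$, $d\ge3$ | unbounded | $\Theta(d^{1/(r-1)})$ |

*Table 1: Worst-case value of $\kappa_r(\epsilon)$ for fixed $r$ and $0<\epsilon\le1/8$. No entry depends on the number of classes. Passing from Littlestone to VC dimension costs exactly one stage.*

The lower bounds also hold when costs must be deterministic functions of the label, as in Mao et al. (2023a). Let the label consist of $S$ and a fair bit. Every class prediction then has expected cost at least $1/2$, which is all that the proofs use about the classes.

## 6 Learning bounds

Suppose that stage $i$ draws a fresh i.i.d. sample of size $m$ and returns an empirical minimizer $\hat h_i\in\mathcal H_i$. Let $\mathfrak R_m^i$ be the Rademacher complexity of its loss class, given the earlier stages.

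**Theorem 6 (Learning bound).** *Assume that an $r$-stage surrogate has an $(\epsilon,\kappa)$-bound and that its losses are at most $\bar L$. With probability at least $1-\delta$,*
$$
\mathcal E_{\rm def}(\hat h_1,\dots,\hat h_r)-\mathcal E^*_{\rm def}\le\epsilon+\kappa\sum_{i=1}^r\left(4\mathfrak R_m^i+2\bar L\sqrt{\frac{\log(2r/\delta)}{2m}}+\mathcal M_i(\mathcal H_i)\right).
$$

The proof is in Appendix E. The surrogates of Proposition 1 and Theorem 5(a) have $\bar L=1$.

For any pool, $\lceil\log_2(n+n_e)\rceil$ stages give $\kappa=2$ and $\epsilon=0$. For a pool of VC dimension $d$, two stages give $\kappa=O((d+1)/\epsilon^2)$, and $O(\log((d+1)/\epsilon))$ stages give $\kappa=2$. In these last two cases, the numbers of classes and experts enter only through the complexities and minimizability gaps of the hypothesis sets.

## 7 Conclusion

Convex surrogates with boundedly many stages admit guarantees independent of the size of the problem exactly when randomized decisions have short approximate shortlists. Two stages then suffice, and simultaneous learning in general does not.

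Several questions remain. Our upper and lower bounds differ by a factor of order $r$ and in their dependence on $\epsilon$. The tournament is explicit, but we make no claim that the shortlists or the loss of Theorem 4(a) can be computed efficiently for every pool.

## Appendix A. Related work

Osokin et al. (2017) stressed that the constants in calibration bounds can make consistency vacuous, and estimated them for the quadratic surrogate. Ramaswamy and Agarwal (2016) proved lower bounds over all convex surrogates, for the dimension of the reports. Frongillo and Waggoner (2021), Cao et al. (2025) and Mohri and Zhong (2026) studied which losses have linear bounds. We know of no earlier characterization of the attainable constants for general costs, or of their dependence on the number of stages.

The closest construction is that of Cao et al. (2025). They represent a mixed action exactly with small support and select its heaviest action. With an approximate representation, this rounding multiplies the error $\epsilon$ by the support size. Our second stage avoids that loss, and Theorem 5(c) shows that no single-stage method can do so in general.

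Tree-shaped reductions appear in Beygelzimer et al. (2009), who work from the leaves upward with binary comparisons. Cotter et al. (2019) derandomize classifiers by hashing the input, which requires a diffuse input distribution.

Within learning to defer, Liu et al. (2026) and Montreuil et al. (2026) analyze how specific surrogates deteriorate as experts are added. Charusaie et al. (2022) show that joint training can beat training the predictor first when its capacity is limited. Their comparison concerns approximation error, whereas ours concerns the transfer of surrogate regret.

Sparsification by sampling goes back to Maurey, and for games to Althöfer (1994) and Lipton and Young (1994). The potential in Appendix C adapts the sequential Rademacher relaxation of Rakhlin et al. (2012), combined with the method of conditional expectations.

## Appendix B. Proof of the bounds for arbitrary costs (Theorem 2)

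### B.1 Upper bound

Use $L_A$ in the first stage and put $\pi=\pi_{u_1,A}$. Then $\Delta_1=c(\pi,P)-\min_ac(a,P)$. Choose an $\epsilon$-shortlist $B_0$ for $\pi$ with $|B_0|\le b(\epsilon)$. For all $P$,
$$
\min_{a\in B_0}\mathrm{Reg}(a,P)\le\epsilon+\Delta_1 .
$$
Now apply Proposition 1 with $k=r-1$ and $t=\lceil b(\epsilon)^{1/(r-1)}\rceil$.

### B.2 Effect of one convex stage

We use the following case of the minimax theorem of Fan (1953). If $L$ is convex in the sense of Section 2, and $Q$ is a nonempty compact convex set of distributions, then
$$
\inf_u\max_{P\in Q}L(u,P)=\max_{P\in Q}G(P).\tag{5}
$$

Fix closed convex sets $K_a$, $a\in A$, of distributions. In our applications, $a$ is a bad action on $K_a$. For $B\subseteq A$, put $Q_B=Q\cap\bigcap_{a\in B}K_a$. Call a compact convex set $Q$ *$j$-deep* if $Q_B\ne\emptyset$ whenever $|B|\le j$.

**Lemma 7.** *Let $t,j\ge1$ be integers, let $Q$ be $tj$-deep, and let $L$ be a normalized convex loss. For every $\xi>0$, there are a report $u$ and a $j$-deep set $Q'\subseteq Q$ such that $\Delta(u,P)\le1/t+\xi$ for all $P\in Q'$.*

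*Proof.* For $|B|\le tj$, let $g(B)=\max_{P\in Q_B}G(P)$. Set $B_0=\emptyset$. For $i<t$, let $B_{i+1}$ minimize $g$ among the sets $B_i\cup B$ with $|B|\le j$. Then
$$
1\ge g(B_0)\ge\dots\ge g(B_t)\ge0,
$$
so $g(B_i)-g(B_{i+1})\le1/t$ for some $i<t$. Define
$$
Q'=\{P\in Q_{B_i}:G(P)\ge g(B_{i+1})\}.
$$
This set is compact and convex. If $|B|\le j$, a maximizer of $G$ on $Q_{B_i\cup B}$ lies in $Q'$, by the choice of $B_{i+1}$. Thus $Q'$ is $j$-deep.

By (5), some $u$ satisfies $L(u,P)\le g(B_i)+\xi$ on $Q_{B_i}$. Its regret on $Q'$ is at most $1/t+\xi$. ∎

**Lemma 8.** *Let $Q$ be $t^k$-deep, with $k\ge0$, and let $\xi>0$. For every $k$-stage surrogate, there are reports $u$ and a distribution $P\in Q\cap K_{\mathsf a(u)}$ such that $\Delta_i\le1/t+\xi$ at every stage.*

*Proof.* Apply Lemma 7 repeatedly, each time to the loss determined by the reports already chosen. This gives sets $Q\supseteq Q_1\supseteq\dots\supseteq Q_k$, where $Q_i$ is $t^{k-i}$-deep and $\Delta_i\le1/t+\xi$ on $Q_i$. The last set is $1$-deep, so it meets $K_{\mathsf a(u)}$. For $k=0$, the decision is a fixed action and $Q$ itself is $1$-deep. ∎

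### B.3 Lower bound

Choose $\pi$ with no $2\epsilon$-shortlist of size less than $b(2\epsilon)$, and let
$$
K_a=\{P:c(a,P)\ge c(\pi,P)+2\epsilon\}.
$$
The set of all distributions is then $(b(2\epsilon)-1)$-deep, and $\mathrm{Reg}(a,P)\ge2\epsilon$ on $K_a$.

Put $t=\lfloor(b(2\epsilon)-1)^{1/r}\rfloor$. We may assume $t\ge1$. By Lemma 8, any $(\epsilon,\kappa)$-bound satisfies $2\epsilon\le\epsilon+\kappa r(1/t+\xi)$. Letting $\xi\to0$ gives $\kappa\ge\epsilon t/r$. ∎

Since $b(2\epsilon)\le(t+1)^r$, Corollary 3 follows.

## Appendix C. Proof of the bounds for Littlestone dimension (Theorem 4)

### C.1 A convex potential

Let $f_a(\omega)\in\{0,1\}$ indicate that class or expert $a$ is wrong. The vector $c_a=c(a,\cdot)$ has the form $\alpha f_a+\beta$ with $\alpha\in[0,1]$.

The class of functions $a\mapsto f_a(\omega)$, $\omega\in\Omega$, has Littlestone dimension at most $d'=d+1$. Indeed, an online learner needs at most $d$ mistakes on the experts and one on the classes.

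Consider a finite binary tree whose internal nodes are labeled by actions. Independent fair signs $\sigma_1,\sigma_2,\dots$ select a path $a_1,\dots,a_T$ of random length $T$. Alon et al. (2021) proved that, for a class of Littlestone dimension at most $d'$ and a complete tree of depth $T_0$,
$$
\mathbb E\max_\omega\sum_{i\le T}\sigma_if_{a_i}(\omega)\le C_0\sqrt{d'T_0},\tag{6}
$$
with $C_0$ absolute. By Jensen's inequality, extending a tree cannot decrease the left side. So (6) holds for all trees of depth at most $T_0$.

For $z\in\mathbb R^\Omega$, define
$$
\Phi(z)=\sup_{\text{trees}}\ \mathbb E\max_\omega\Bigl[z(\omega)+\sum_{i\le T}\bigl(2\sigma_if_{a_i}(\omega)-\epsilon\bigr)\Bigr].
$$
This function is convex and commutes with adding constants. It satisfies $\max z\le\Phi(z)\le\max z+\Phi(0)$, where the first inequality comes from the tree of depth zero.

Set $T_0=\lceil4C_0^2d'/\epsilon^2\rceil$ and $M=\epsilon T_0$, so that $M\le Cd'/\epsilon$. We claim that $\Phi(0)\le M$.

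Cut the path into blocks of $T_0$ steps, and bound the maximum of $\sum_i2\sigma_if_{a_i}(\omega)$ by the sum of its maxima over the blocks. Given the past, a block that is started contributes at most $2C_0\sqrt{d'T_0}\le\epsilon T_0$ in expectation, by (6). At most $T/T_0+1$ blocks are started. Every tree therefore has value at most $\epsilon T_0(\mathbb ET/T_0+1)-\epsilon\,\mathbb ET=M$, as claimed.

**Lemma 9.** *For every $z$ and $\pi$, some action $a$ satisfies $\Phi(z+c_a-c_\pi)\le\Phi(z)+\epsilon$, where $c_\pi=c(\pi,\cdot)$.*

*Proof.* Joining two trees under a root labeled $a$ gives
$$
\tfrac12\Phi(z+2f_a)+\tfrac12\Phi(z-2f_a)\le\Phi(z)+\epsilon .
$$
This remains true with $c_a$ in place of $f_a$. The constant $\beta$ cancels, and the left side with $\alpha f_a$ is an even convex function of $\alpha$, hence non-decreasing on $[0,1]$.

By convexity,
$$
\Phi(z+c_a-c_\pi)\le\tfrac12\Phi(z+2c_a)+\tfrac12\,\mathbb E_{a'\sim\pi}\Phi(z-2c_{a'}).
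$$
The average of the right side over $a\sim\pi$ is at most $\Phi(z)+\epsilon$. ∎

### C.2 Upper bound

The loss $L^\circ(z,\omega)=\Phi(z)-z(\omega)$ is nonnegative and convex, and its Bayes risk is at most $M$. Let $\Delta^\circ$ be its conditional regret. The first stage reports a pair $(\pi,z)$ and uses the normalized convex loss
$$
L_1((\pi,z),\omega)=\tfrac12c(\pi,\omega)+\tfrac1{2M}L^\circ(z,\omega).
$$
Its regret is
$$
\Delta_1=\tfrac12\bigl(c(\pi,P)-\min_ac(a,P)\bigr)+\tfrac1{2M}\Delta^\circ(z,P).
$$

Put $t=\lceil M^{1/r}\rceil$ and $b=t^{r-1}$. Applying Lemma 9 $b$ times gives actions $a_1,\dots,a_b$, depending only on $(\pi,z)$, such that $z'=z+\sum_i(c_{a_i}-c_\pi)$ satisfies $\Phi(z')\le\Phi(z)+b\epsilon$. For every $P$,
$$
\Delta^\circ(z,P)\ge L^\circ(z,P)-L^\circ(z',P)\ge\sum_{i=1}^b\bigl(c(a_i,P)-c(\pi,P)-\epsilon\bigr).
$$
Since $M/b\le t$ and $t\ge1$, it follows that
$$
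\min_i\mathrm{Reg}(a_i,P)\le\epsilon+c(\pi,P)-\min_ac(a,P)+\frac{\Delta^\circ(z,P)}b\le\epsilon+2t\Delta_1 .
$$
For $r=1$ we have $b=1$ and output $a_1$. Otherwise, apply Proposition 1 to $\{a_1,\dots,a_b\}$ with $k=r-1$. In both cases $\kappa_r(\epsilon)\le2t$.

### C.3 Lower bound

Let $K_a=\{P:c(a,P)\ge1/2\}$. Let $Q$ consist of the distributions under which the label is uniform and the average cost of the $d$ experts is at most $1/4$. On $Q\cap K_a$ we have $\mathrm{Reg}(a,P)\ge1/4$.

The set $Q$ is $\lfloor d/2\rfloor$-deep. Given $B$, let the experts in $B$ be wrong with probability $1/2$ and let the others always be right. Every class has cost $1-1/n\ge1/2$.

With $t=\lfloor(d/2)^{1/r}\rfloor\ge1$, Lemma 8 gives $1/4\le\epsilon+\kappa r/t$. Thus $\kappa\ge t/(8r)$, which is also trivially true if $t=0$. ∎

## Appendix D. Proof of the bounds for VC dimension (Theorem 5)

### D.1 Upper bound

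The class of functions $a\mapsto f_a(\omega)$ has VC dimension at most $d+1$, since a shattered set contains at most one class. Its Rademacher average on any $b$ points is therefore $O(\sqrt{(d+1)/b})$ (Vershynin, 2018, Section 8.3).

Draw $a_1,\dots,a_b$ independently from $\pi$. Symmetrization and the contraction principle give
$$
\mathbb E\max_\omega\Bigl[\frac1b\sum_{i=1}^bc(a_i,\omega)-c(\pi,\omega)\Bigr]=O\Bigl(\sqrt{(d+1)/b}\Bigr).
$$
For a suitable $b\le C(d+1)/\epsilon^2$, some draw makes the maximum at most $\epsilon$. That draw is an $\epsilon$-shortlist. Theorem 2 now gives part (a).

### D.2 The pool

Fix integers $s,D\ge1$ and set
$$
w=4s(D+1),\qquad p=16w^2,\qquad q=\binom ps,\qquad J=(2s+4)D .
$$

A *network* is a finite graph with layers $0,\dots,J+1$, whose edges, called *wires*, join consecutive layers. Its vertices are of three kinds.

- The *experts* form layer $0$ and have degree one.
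- The *terminals* form layer $J+1$ and have degree one.
- Every other vertex is a *switch*, with $p$ input wires from below and $q$ output wires going up. Its outputs are in bijection with the $s$-subsets of its inputs. Each output *blocks* the inputs in its subset.

An upward path is *legal* if it never leaves a switch by an output that blocks the input by which it entered. A wire *reaches* a terminal if some legal path starts with that wire and ends at that terminal.

An expert is right at a terminal if its wire reaches that terminal. This defines the pool. Since $p>s$, every wire reaches some terminal, and every wire ends some legal path from an expert.

**Lemma 10.** *There is a network with girth greater than $g=4(J+1)$ and at most $8p^J(p+q)^g$ experts.*

*Proof.* Start from any network, with parallel wires allowed, that has $p^{J-\ell}q^\ell$ wires between layers $\ell$ and $\ell+1$. Put $\chi=p+q$.

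By Erdős and Sachs (1963), there is a simple $\chi$-regular graph with girth greater than $g$ and at most $4\chi^g$ vertices. Let $F$ be its bipartite double cover, which also has girth greater than $g$. By König's theorem, both $F$ and the network have proper edge colorings with $\chi$ colors.

Take as vertices the pairs $(v,y)$, with $v$ in the network and $y$ in $F$. Join $(v,y)$ to $(v',y')$ for each wire $vv'$ and edge $yy'$ of the same color. The edges at $(v,y)$ correspond to the wires at $v$, so the result is a network with the inherited blocking relation.

Consecutive edges of a cycle have different colors. A cycle therefore projects to a closed non-backtracking walk in $F$, and has length greater than $g$. ∎

Fix this network. We will use that *two vertices are joined by at most one simple path of length at most $2(J+1)$*.

**Lemma 11.** *The pool has VC dimension at most $s+2$.*

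*Proof.* Let $Z$ be a shattered set of at least two experts, and take a terminal at which all of them are right. Any two of their paths to it coincide after they first meet. Let $v$ be the lowest switch common to all these paths. Two of the experts, $a$ and $a'$, enter $v$ by different inputs.

Consider any terminal at which $a$ and $a'$ are right. Their paths to it also first meet at $v$, since the short path from $a$ to $a'$ is unique. They continue through one output $e$ of $v$. The unique upward path from any $z\in Z$ to this terminal follows its earlier path to $v$ and then takes $e$. Thus $z$ is wrong exactly when $e$ blocks the input used by $z$.

By shattering, each member of $Z\setminus\{a,a'\}$ can be the only wrong member of $Z$. So these members use distinct inputs. They can also all be wrong while $a$ and $a'$ are right, so there are at most $s$ of them. ∎

**Lemma 12.** *Let $v$ be a switch and $B$ a set of at most $s$ experts. Some output $e$ of $v$ reaches only terminals at which all experts in $B$ are wrong.*

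*Proof.* For $a\in B$, let $\varphi(a)$ be the first wire of the simple path of length at most $2(J+1)$ from $v$ to $a$, if there is one.

Suppose that $a$ is right at a terminal reached by an output $e$ of $v$. If the path from $a$ to that terminal passes through $v$, it leaves by $e$, and $\varphi(a)$ is an input not blocked by $e$. Otherwise, its union with the path from $v$ contains a short path from $v$ to $a$ starting with $e$, so $\varphi(a)=e$.

It thus suffices to choose $e\notin\varphi(B)$ that blocks all inputs in $\varphi(B)$. If $\varphi(B)$ contains $i$ inputs, it contains at most $s-i$ outputs. The number of outputs that block those $i$ inputs is $\binom{p-i}{s-i}\ge s-i+1$. ∎

### D.3 The first stage leaves a deep set

We may take outcomes to be pairs of a label and a terminal, since this only gives the surrogate more information. All distributions below have a uniform label. As before, $K_a=\{P:c(a,P)\ge1/2\}$. When $a$ is a class, $K_a$ contains all these distributions.

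**Lemma 13.** *For every normalized convex loss and every $\xi>0$, there are a report $u$ and an $s$-deep set $Q$ such that, for all $P\in Q$,*
$$
\Delta(u,P)\le1/D+\xi\qquad\text{and}\qquad\min_ac(a,P)\le1/4 .
$$

*Proof.* Suppose not. Let $R(e,P)$ be the probability under $P$ that the wire $e$ reaches the terminal. For $0\le k\le D+1$, set
$$
\theta_k=\frac34+\frac k{4(D+1)}.
$$
Call $e$ *$k$-low* if $G(P)\le1-k/D$ whenever $R(e,P)\ge\theta_k$.

Every wire is $0$-low, since $G\le1$. No wire is $(D+1)$-low, since $G\ge0$ and $R(e,P)=1$ for some $P$.

*Claim 1. If an input $e$ of a switch is $k$-low, then at least half of its outputs are $k$-low.*

An output $e'$ that does not block $e$ satisfies $R(e,P)\ge R(e',P)$, so it is $k$-low. Such outputs form a fraction $1-s/p\ge1/2$.

*Claim 2. If $k\le D$ and a switch $v$ has $w$ inputs that are $k$-low, then some output of $v$ is $(k+1)$-low.*

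Let $W$ be the compact convex set of distributions under which, with probability at least $\theta_{k+1}$, some output of $v$ reaches the terminal. Each such terminal is reached by all but at most $s$ inputs of $v$. Averaging over the $w$ low inputs, for every $P\in W$ one of them satisfies
$$
R(e,P)\ge(1-s/w)\,\theta_{k+1}\ge\theta_k .
$$
Hence $G\le1-k/D$ on $W$. Moreover, an expert with a legal path ending in this wire $e$ has cost at most $1-\theta_k\le1/4$. By (5), some report $u$ satisfies $L(u,P)\le1-k/D+\xi$ on $W$.

Put
$$
Q=\{P\in W:G(P)\ge1-(k+1)/D\}.
$$
Both inequalities of the lemma hold on $Q$.

Assume that no output of $v$ is $(k+1)$-low. Then each output $e$ has a distribution $P_e\in Q$ with $R(e,P_e)\ge\theta_{k+1}$. Given at most $s$ actions, apply Lemma 12 to the experts among them. Under the corresponding $P_e$, each of these experts has cost at least $3/4$, and each class has cost at least $1/2$. So $Q$ is $s$-deep, contrary to our supposition. This proves Claim 2.

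*Counting.* Suppose that a fraction $\mu>0$ of the wires entering a layer of switches are $k$-low. Call a switch *crowded* if it has at least $w$ such inputs. There are two cases.

1. At least half of these wires enter crowded switches. Then a fraction at least $\mu/2$ of the switches are crowded. By Claim 2, a fraction at least $\mu/(2q)\ge\mu p^{-(s+1)}$ of the outgoing wires are $(k+1)$-low.
2. More than half enter other switches. Then a fraction at least $\mu p/(2w)$ of the switches have a $k$-low input. By Claim 1, a fraction at least $\mu p/(4w)=\mu\sqrt p$ of the outgoing wires are $k$-low.

Start with $k=0$ and $\mu=1$, and pass through the $J$ layers. The first case occurs at most $D$ times, because no wire is $(D+1)$-low. The final fraction is therefore at least
$$
p^{-(s+1)D+(J-D)/2}=p^{D/2}>1,
$$
a contradiction. ∎

### D.4 Lower bounds

For part (b), take $s=d-2$ and $D=t=\lfloor s^{1/(r-1)}\rfloor$. By Lemma 11, the pool has VC dimension at most $d$. Apply Lemma 13 to the first stage. The resulting set $Q$ is $t^{r-1}$-deep, so Lemma 8 applies to the remaining stages.

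We obtain reports and a distribution for which every stage has regret at most $1/t+\xi$. The decision has cost at least $1/2$, while some action has cost at most $1/4$. Letting $\xi\to0$ in (1) gives $1/4\le\epsilon+\kappa r/t$, so $\kappa\ge t/(8r)$.

For part (c), take $s=1$ and let $D\to\infty$. The VC dimension is at most $3$. The set $Q$ of Lemma 13 meets $K_{\mathsf a(u)}$, so $\kappa_1(\epsilon)\ge D/8$. Here $p=q=256(D+1)^2$ and $J=6D$. Lemma 10 gives $\log n_e=O(D\log(D+1))$, and $n_e\ge p\to\infty$. Hence $D=\Omega(\log n_e/\log\log n_e)$. ∎

## Appendix E. Proof of the learning bound (Theorem 6)

Condition on the samples of the first $i-1$ stages. The loss of stage $i$ is then fixed, and its sample is i.i.d. By the standard Rademacher bound (Mohri et al., 2018), with probability at least $1-\delta/r$, the empirical and expected losses of all $h\in\mathcal H_i$ differ by at most
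$$
2\mathfrak R^i_m+\bar L\sqrt{\frac{\log(2r/\delta)}{2m}} .
$$
On this event, $\mathcal E_i(\hat h_i)-\mathcal E_i^*(\mathcal H_i)$ is at most twice that quantity. A union bound over the stages and inequality (2) complete the proof. ∎
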